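# THE LARGE-SAMPLE LIMIT OF THE CONVEX ADDITIVE CONSTANT IN MULTIDIMENSIONAL SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi's convex model for the additive constant problem returns a constant that never exceeds the Lingoes constant. We determine its limit in probability when the $n$ objects are an i.i.d. sample, the squared dissimilarity is bounded, and the entries carry i.i.d. centered noise of standard deviation $\sigma_n$ with $\sigma_n\sqrt n\to s<\infty$. Suppose that the dissimilarity is continuous and vanishes on the diagonal, and let $\kappa$ be the diagonal of the negative part of its centered kernel. For $s=0$, the limit is the essential supremum $\kappa^*$ of $\kappa$, although the model is a least-squares one. When $\kappa^*$ is finite, the limit remains exactly $\kappa^*$ for all small $s>0$ if and only if $(\kappa^*-\kappa)^{-1/2}$ is integrable. In that case, for small $s$, a positive share of the dual solution condenses on a vanishing fraction of the objects. For bounded Euclidean data whose squared distances have been lowered by an unknown $c_0$, the model estimates $c_0$ consistently if and only if $c_0\ge 2s$.

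**Key words.** Euclidean distance matrix, additive constant, multidimensional scaling, free convolution, phase transition.

**AMS subject classifications.** 90C25, 62H25, 60B20

## 1. Introduction

The dissimilarities given to classical multidimensional scaling (cMDS) are seldom Euclidean. A remedy going back to Torgerson [16] is to add one constant to all of them. Lingoes [10] and Cailliez [4] found the smallest constant that works for squared and unsquared dissimilarities, respectively. Both constants are extreme eigenvalues, and both can be large.

Qi [13] proposed a convex model in which the individual entries may move as well, and solved it by a Newton-CG method. He proved that its constant is at most the Lingoes constant [13, Prop. 2.1]. This bound does not tell us what the new constant measures. We ask what happens to it as more objects are drawn from a fixed population, and how the answer depends on noise.

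### 1.1. The convex model

Let $\widehat D$ be a symmetric $n\times n$ matrix with zero diagonal. A matrix is *Euclidean* if its entries are the squared distances of a point configuration. The model of [13] is

$$\min\ \frac12\sum_{i\ne j}(D_{ij}-\widehat D_{ij}-c)^2+\frac n2c^2\quad\text{s.t. } D\text{ is Euclidean},\ c\in\mathbb R. \tag{1}$$

Let $e$ be the vector of ones, $J:=I-ee^T/n$ and $\mathcal K:=\{Y=Y^T: JYJ\preceq0\}$. By Schoenberg's theorem [14], the substitution $Y=D-cee^T$ turns (1) into

$$\min\ \tfrac12\|Y-\widehat D\|^2\quad\text{s.t. } Y\in\mathcal K,\ Y_{11}=\dots=Y_{nn}. \tag{2}$$

We write $Y$ for the solution and $c_n:=-Y_{11}$ for the optimal constant. The Lingoes constant is $c_L:=\lambda_{\max}(J\widehat DJ)$.

Let $(\mathcal X,\mu)$ be a probability space and $\delta$ a bounded, measurable, symmetric function on $\mathcal X\times\mathcal X$. Throughout the paper,

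$$\widehat D_{ij}=\delta(x_i,x_j)+\sigma_n\xi_{ij},\qquad i\ne j. \tag{3}$$

Here the $x_i$ are i.i.d. with law $\mu$. The variables $\xi_{ij}=\xi_{ji}$, $i<j$, are i.i.d. with mean 0 and variance 1, and are independent of the $x_i$. We call $\delta$ *regular* if $\mu$ is a Borel measure on a separable metric space, $\delta$ is continuous, and $\delta(x,x)=0$.

Double centering of $-\delta$ gives the kernel

$$k(x,x'):=\tfrac12\big(\ell(x)+\ell(x')\big)-\delta(x,x'),\qquad \ell(x):=2\int\delta(x,\cdot)\,d\mu-\iint\delta\,d\mu\,d\mu .$$

Let $\lambda_j$ be the nonzero eigenvalues of its integral operator $T$ on $L^2(\mu)$, with orthonormal eigenfunctions $\phi_j$. Each $\phi_j$ is bounded and has mean zero. With $\lambda^\pm:=\max\{\pm\lambda,0\}$, define

$$\kappa_\pm(x):=\sum_j\lambda_j^\pm\phi_j(x)^2,\qquad \kappa:=\kappa_+-\ell,\qquad \kappa^*:=\operatorname{ess\,sup}\kappa\le\infty. \tag{4}$$

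For regular $\delta$ with $\kappa^*<\infty$, we have $\kappa=\kappa_-$ (Lemma 2.2). One may then think of $\kappa(x)$ as the non-Euclidean part of the object $x$.

A small example shows what to expect. Sample uniformly from the unit sphere $S^m\subset\mathbb R^{m+1}$, let $v(x)$ be the product of the first two coordinates, and put

$$\delta(x,x')=|x-x'|^2-\big(v(x)-v(x')\big)^2\ \ge 0. \tag{5}$$

Here $k=2x\cdot x'-2v(x)v(x')$ and $\kappa=2v^2$. For $m=2$ and no noise, $c_L$ grows like $2n/15$, where $2/15$ is the mean of $\kappa$. We will show that $c_n\to1/2$, the *maximum* of $\kappa$. For $m\ge2$, noise of size $s/\sqrt n$ leaves this limit unchanged when $s$ is small. For $m=1$, every $s>0$ raises it.

### 1.2. Our results and relevant research

All limits of random quantities are in probability. In (a)–(c) we assume $\sigma_n\sqrt n\to s<\infty$.

**(a)** For every bounded $\delta$, the constant $c_n$ converges to a deterministic $c(s)\le\infty$, which is finite exactly when $\kappa^*$ is. A scalar equation determines $c(s)$. For regular $\delta$, we have $c(0)=\operatorname{ess\,sup}\kappa_-$ (Theorem 4.1).

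**(b)** Let $\delta$ be regular with $\kappa^*<\infty$. Then $c(s)=\kappa^*$ for all small $s>0$ if and only if $\int(\kappa^*-\kappa)^{-1/2}d\mu<\infty$. As $s\to\infty$, we have $c(s)=\int\kappa\,d\mu+4s/(3\pi)+o(1)$. Strong noise thus replaces the maximum by the mean (Theorem 4.2).

**(c)** If the integral in (b) is finite and $s$ is small, a positive share of the dual solution is carried by the objects at which $\kappa$ is nearly maximal (Theorem 4.3).

**(d)** For every bounded $\delta$ and fixed $\sigma_n=\sigma>0$, we have $c_n/(\sigma\sqrt n)\to4/(3\pi)$ (Proposition 4.4).

We know of no earlier limit theorem for (1). The bound $c_n\le c_L$ gives only $c_n=O(n)$ when $T$ has a negative eigenvalue, because $c_L$ then has order $n$ by the convergence of kernel spectra [7].

The operator $T$ is twice the continuum cMDS operator of [1, 8, 9]. Lim and Mémoli [9] showed that its negative trace $\int\kappa_-d\mu$ governs the distortion of cMDS, and Sonthalia et al. [15] identified the role of the sum of discarded eigenvalues for finite matrices. Those results concern the mean of $\kappa_-$, whereas (1) sees its whole distribution. Classical scaling under noise is analyzed in [17]. In [18], the data are shifted by a tuning constant and then projected onto the Euclidean matrices.

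Our treatment of the noise uses the work of Pastur [12] and Biane [2, 3]. Evaluating the semidefinite projection of a Wigner matrix shifted by a scalar is a familiar step; see, e.g., [6]. Here the shift is an unknown diagonal matrix that depends on the noise. The saturation mechanism behind (b) and (c) is analogous to condensation in the ideal Bose gas.

### 1.3. Organization of the paper

Section 2 collects the basic tools. Section 3 constructs nearly optimal primal-dual pairs for (2), and Section 4 derives the limit theorems. Section 5 applies them to Torgerson's problem, geodesic distances and missing values. Section 6 concludes.

## 2. Preliminaries and Some Basic Results

For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, and $\operatorname{off}(X)$ is $X$ with its diagonal set to zero. We write $X=X^+-X^-$ for the splitting of a self-adjoint $X$ into positive and negative parts. Unmarked integrals are with respect to $\mu$, and "w.h.p." means with probability tending to one.

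### 2.1. A comparison inequality

The polar cone of $\mathcal K$ is $\mathcal K^\circ=\{Z\succeq0:Ze=0\}$. The matrix $-I$ is feasible for (2) and interior to $\mathcal K$. Hence there is $Z\in\mathcal K^\circ$ with $\langle Z,Y\rangle=0$ such that $\widehat D-Y-Z$ is diagonal with zero trace. That is,

$$\operatorname{off}(Z)=\operatorname{off}(\widehat D-Y),\qquad \operatorname{Tr}Z=nc_n. \tag{6}$$

In particular, $c_n\ge0$. The diagonal multiplier computed by the Newton-CG method of [13] has entries $Z_{ii}-c_n$. Since (2) is a projection onto a convex cone, $c_n$ is positively homogeneous in the data and

$$|c_n(\widehat D)-c_n(\widehat D')|\le\|\widehat D-\widehat D'\|/\sqrt n. \tag{7}$$

**Proposition 2.1.** *Let $Y'\in\mathcal K$ and $Z'\in\mathcal K^\circ$. Put $\gamma_i:=-Y'_{ii}$, $R:=\operatorname{off}(\widehat D-Y'-Z')$ and $\Delta:=\operatorname{off}(Y-Y')$. Then*

$$\sum_i(c_n-\gamma_i)(Z_{ii}-Z'_{ii})+\tfrac12\|\Delta\|^2\le-\langle Y',Z'\rangle+\tfrac12\|R\|^2. \tag{8}$$

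*If $|\gamma_i|\le C$ and $Z'_{ii}\le C$ for all $i$, the sum in (8) is at least $n(c_n^2-2Cc_n-C^2)$.*

*Proof.* Polarity and $\langle Z,Y\rangle=0$ give $\langle Z-Z',Y-Y'\rangle\ge\langle Y',Z'\rangle$. By (6), the left side equals

$$\langle R-\Delta,\Delta\rangle-\sum_i(c_n-\gamma_i)(Z_{ii}-Z'_{ii}).$$

Now use $2\langle R,\Delta\rangle\le\|R\|^2+\|\Delta\|^2$. The last claim follows from $Z_{ii}\ge0$ and $\operatorname{Tr}Z=nc_n$. □

### 2.2. The centered kernel

For $\mu(A)>0$, let $\langle f\rangle_A$ denote the average of $f$ over $A$. Part (iii) below is a variant of [8, Lemma 4.1].

**Lemma 2.2.** *(i) For bounded measurable $h$,*

$$\operatorname{ess\,sup}(\kappa_\pm-h)=\sup_{\mu(A)>0}\Big\{\sum_j\lambda_j^\pm\langle\phi_j\rangle_A^2-\langle h\rangle_A\Big\}.$$

*(ii) If one of $\kappa,\kappa_+,\kappa_-$ is essentially bounded above, then all three are essentially bounded, and $T$ is trace class.*

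*(iii) If $\delta$ is regular and $\kappa^*<\infty$, then $\kappa=\kappa_-$ almost everywhere.*

*Proof.* (i) Jensen's inequality gives "$\ge$". Conversely, let $t$ be less than the left side. For some $p$, we have $\sum_{j\le p}\lambda_j^\pm\phi_j^2-h>t$ on a set of positive measure. Split this set into finitely many pieces on which $\phi_1,\dots,\phi_p,h$ have arbitrarily small oscillation, and take a piece of positive measure as $A$.

(ii) The sum $\sum_j\lambda_j\langle\phi_j\rangle_A^2$ is the average of the bounded kernel $k$ over $A\times A$. Apply (i) with $h=0$, and note that $\ell$ is bounded and $\sum_j|\lambda_j|=\int(\kappa_++\kappa_-)$.

(iii) Let $f(x):=(|\lambda_j|^{1/2}\phi_j(x))_j$, which is square summable for almost every $x$. The identity $k(x,x')=\sum_j\operatorname{sgn}(\lambda_j)f_j(x)f_j(x')$ holds almost everywhere. Both sides are continuous in the pairs $(x,f(x))$ and $(x',f(x'))$. The identity therefore holds whenever both pairs lie in the support of the law of $(x,f(x))$. Taking $x'=x$ gives $\kappa_+-\kappa_-=k(x,x)=\ell(x)$ almost everywhere. □

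### 2.3. The noise function

We use the standard limit model for a Wigner matrix plus a diagonal matrix. Take the free product, with trace $\tau$, of $L^\infty(\mu)$ and the von Neumann algebra of a standard semicircular element $S$. Thus $\|S\|_{\rm op}=2$ and $\tau(S^+)=4/(3\pi)$. Write $\|X\|_2^2=\tau(X^*X)$.

Let $\mathcal D$ be the trace-preserving conditional expectation onto $L^\infty(\mu)$. It plays the role of taking the diagonal, and $\mathcal D[f(S)]=\tau(f(S))$ by freeness.

For real $y\in L^\infty(\mu)$, put $H:=sS-y$. Biane's subordination theorem [2], [3, Thm. 3.1] states that $\mathcal D[f(H)](x)=\int f\,d\rho_x$, where the probability measure $\rho_x$ has Stieltjes transform

$$m_x(z)=\frac{-1}{y(x)+z+s^2m(z)},\qquad m(z)=\int m_x(z)\,d\mu(x),\qquad \operatorname{Im}z>0. \tag{9}$$

Put $G:=H^+$. Applying $\mathcal D$ to $GH=G^2$ gives

$$\mathcal D[G]\,y=\mathcal D[G(sS-G)]. \tag{10}$$

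The map $H\mapsto H^+$ is the metric projection onto the positive cone of $L^2(\tau)$. So for two choices $y,y'$,

$$\|G-G'\|_2^2\le-\int(\mathcal D[G]-\mathcal D[G'])(y-y'). \tag{11}$$

**Proposition 2.3.** *Let $s\ge0$, and let $a$ be measurable with $0<a_{\min}\le a\le a_{\max}<\infty$. There is a unique $y\in L^\infty(\mu)$ with $\mathcal D[(sS-y)^+]=a$. The function $\psi:=a+y=\mathcal D[(sS-y)^-]\ge0$ satisfies*

$$s\sqrt{\frac{\int a}{a}}-3s-2a_{\max}\ \le\ \psi\ \le\ s\sqrt{\frac{2s+a_{\max}}{a}}. \tag{12}$$

*Define $\Psi_s(a):=\int\psi$. If $\kappa^*<\infty$, then $c\mapsto\Psi_s(c-\kappa)$ is continuous and nonincreasing on $(\kappa^*,\infty)$.*

*Proof.* Put $b:=2s+a_{\max}$. For any bounded $y\ge-a_{\max}$, we have $\|G\|_{\rm op}\le b$, and $\tilde a:=\mathcal D[G]\ge\mathcal D[H]=-y$. The conditional Cauchy–Schwarz inequality gives

$$\mathcal D[G^2]\ge\tilde a^2,\qquad |\mathcal D[GS]|^2\le\mathcal D[G]\,\mathcal D[SGS]\le\tilde ab.$$

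Hence (10) yields

$$\tilde a(\tilde a+y)\le s\sqrt{\tilde ab}. \tag{13}$$

Fix $M>s\sqrt{b/a_{\min}}$. The functional $\frac12\|(sS-y)^+\|_2^2+\int ay$ is convex and continuously differentiable on $L^2(\mu)$, with gradient $a-\tilde a$. It attains its minimum on the weakly compact set $\{-a_{\max}\le y\le M\}$.

At a minimizer, $\tilde a\ge a$ where $y>-a_{\max}$, and $\tilde a\le a$ where $y<M$. Where $y=-a_{\max}$, we also have $\tilde a\ge-y\ge a$. Thus $\tilde a\ge a$ everywhere, and (13) forces $y<M$. It follows that $\tilde a=a$, and (13) becomes the upper bound in (12). Two solutions have the same $G$ by (11), and hence the same $y$ by (10).

The lower bound is trivial for $s=0$, so let $s>0$. From (9),

$$\operatorname{Im}m_x=(\operatorname{Im}z+s^2\operatorname{Im}m)|m_x|^2.$$

Integration gives $s^2|m|^2\le s^2\int|m_x|^2\le1$. Therefore

$$\operatorname{Im}m_x(z)\ge\frac{s^2\operatorname{Im}m(z)}{(|y(x)|+|z|+s)^2}.$$

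The law of $H$ has Stieltjes transform $m$ and is supported in $(-\infty,b]$. Stieltjes inversion, tested against $t^+$, gives $a(x)\ge s^2(|y(x)|+b+s)^{-2}\int a$. Since $|y|\le\psi+a_{\max}$, the lower bound follows.

Finally, take $a=c-\kappa$ and $a'=c'-\kappa$. By (11),

$$(c-c')^2\le\|G-G'\|_2^2\le-(c-c')\int(y-y').$$

This gives $(c-c')\int(\psi-\psi')\le0$. By (12), $y$ and $G$ are bounded locally uniformly in $c$. The same inequality then shows that $G$ is $L^2$-continuous in $c$, and (10) transfers the continuity to $y$. □

**Lemma 2.4.** *Let $a,y,\psi$ be as above. Suppose that the $\xi_{ij}$ are bounded and $\sigma_n\sqrt n\to s$. Let $H_n$ have off-diagonal entries $-\sigma_n\xi_{ij}$ and diagonal entries $-y(x_i)$. Then $\|H_n\|_{\rm op}\le2s+1+\|y\|_\infty$ w.h.p., and*

$$\frac1n\sum_i|(H_n^+)_{ii}-a(x_i)|=\frac1n\sum_i|(H_n^-)_{ii}-\psi(x_i)|\to0.$$

*Proof.* The norm bound follows from [5]. The two sums agree because $(H_n^-)_{ii}=(H_n^+)_{ii}+y(x_i)$.

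Let $H'$ be $H_n$ without its first row and column, and let $w$ be the off-diagonal part of the first column. Pastur's theorem [12] states that $n^{-1}\operatorname{Tr}(H'-z)^{-1}\to m(z)$. Given $H'$, the form $w^T(H'-z)^{-1}w$ has mean $\sigma_n^2\operatorname{Tr}(H'-z)^{-1}$ and variance $O(n\sigma_n^4)$. It therefore converges to $s^2m(z)$. The Schur complement formula gives $((H_n-z)^{-1})_{11}-m_{x_1}(z)\to0$.

The functions $(t-z)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Hence $\mathbb E|f(H_n)_{11}-\int f\,d\rho_{x_1}|\to0$ for each $f\in C_0(\mathbb R)$. Choose $f(t)=t^+$ for $|t|\le2s+1+\|y\|_\infty$, and use exchangeability of the indices. □

## 3. Nearly Optimal Pairs

The optimal value of (2) is typically of order $n^2$, while the constant contributes only at order $n$. To identify the constant, we must make the right side of (8) a small multiple of $n$. Sampling the positive and negative parts of $k$ is not enough, since their inner product is itself of order $n$. The next lemma removes this error.

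**Lemma 3.1.** *Let $\kappa^*<\infty$ and $\varepsilon>0$. There are an integer $p$, a random symmetric matrix $L$ with $JLJ=0$, and random matrices $P_0,P_1,N_0,N_1\in\mathcal K^\circ$ with the following properties, where $P:=P_0+P_1$ and $N:=N_0+N_1$.*

1. *Almost surely, $\delta(x_i,x_j)=(L-P+N)_{ij}$ for $i\ne j$, and $\operatorname{rank}(P_0+N_0)\le p$.*
2. *$\max_i|(P-L)_{ii}-\kappa(x_i)|\to0$ and $\max_i|N_{ii}-\kappa_-(x_i)|\to0$.*
3. *W.h.p., $\langle P,N\rangle+\operatorname{Tr}(P_1+N_1)\le nX_n$, where $X_n\ge0$ and $\mathbb EX_n\le\varepsilon$.*

*Proof.* By Lemma 2.2, $\kappa_++\kappa_-\le C_0$ almost everywhere for some $C_0$, and $t_p:=\sum_{j>p}|\lambda_j|\to0$. If $T$ has finite rank, take $p$ equal to that rank. Define

$$f:=(|\lambda_j|^{1/2}\phi_j)_{j\le p},\qquad u:=((\lambda_j^+)^{1/2}\phi_j)_{j>p},\qquad v:=((\lambda_j^-)^{1/2}\phi_j)_{j>p}.$$

These vector-valued functions are centered and mutually uncorrelated, and their squared norms are at most $C_0$. Let $F,U,V$ have rows $f(x_i),u(x_i),v(x_i)$, and let $\Sigma:=\operatorname{Diag}(\operatorname{sgn}\lambda_j)_{j\le p}$. The matrix $K:=F\Sigma F^T+UU^T-VV^T$ has off-diagonal entries $k(x_i,x_j)$. Set

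$$L:=\big[\tfrac12(\ell(x_i)+\ell(x_j))\big]-K+JKJ,\qquad P_1:=JUU^TJ,\qquad N_1:=JVV^TJ.$$

Let $P_0$ and $N_0$ be the positive and negative parts of $JF\Sigma F^TJ$. Property 1 follows.

We have $\Gamma:=F^TJF/n\to\operatorname{Diag}(|\lambda_j|)_{j\le p}$, so $\Gamma$ is invertible w.h.p. The columns of $JF(n\Gamma)^{-1/2}$ are then orthonormal. Hence $P_0=JFM_+F^TJ$ and $N_0=JFM_-F^TJ$, where

$$M_\pm:=\Gamma^{-1/2}(\Gamma^{1/2}\Sigma\Gamma^{1/2})^\pm\Gamma^{-1/2}\to\Sigma^\pm.$$

The sample means of $f,u,v$ tend to zero in norm. So centering changes the entries of all these matrices by $o_P(1)$ uniformly, and property 2 follows.

W.h.p., both $P_0$ and $N_0$ are $\preceq2JFF^TJ$. Since $\langle P_0,N_0\rangle=0$,

$$\langle P,N\rangle\le2\|F^TJV\|^2+2\|F^TJU\|^2+\|U^TJV\|^2.$$

The operator $U^TV$ is a sum of $n$ independent centered terms. Thus

$$\mathbb E\|U^TJV\|^2\le2\mathbb E\|U^TV\|^2+\frac2{n^2}\mathbb E\big(\|U^Te\|^2\|V^Te\|^2\big)\le4C_0nt_p.$$

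The same bound holds for the other two pairs, and $\mathbb E\operatorname{Tr}(P_1+N_1)\le nt_p$. Choose $p$ with $(20C_0+1)t_p\le\varepsilon$. □

The true multiplier of (2) depends on the noise in a complicated way. We avoid this dependence by comparing with a pair whose multiplier is a function of the individual objects.

**Proposition 3.2.** *Let $\kappa^*<\infty$ and $\sigma_n\sqrt n\to s<\infty$. Let $\gamma$ be bounded and measurable with $\operatorname{ess\,inf}(\gamma-\kappa)>0$. Take $\psi$ from Proposition 2.3 with $a=\gamma-\kappa$, and put $\zeta:=\kappa_-+\psi$. Then $c_n=O_P(1)$ and*

$$\frac1n\sum_i\big(c_n-\gamma(x_i)\big)\big(Z_{ii}-\zeta(x_i)\big)\le o_P(1). \tag{14}$$

*Proof.* Fix $\varepsilon>0$ and apply Lemma 3.1. By truncating and renormalizing $\xi_{ij}$, choose bounded $\xi'_{ij}$ with mean 0, variance 1 and $\mathbb E(\xi_{ij}-\xi'_{ij})^2\le\varepsilon$. Form $H_n$ as in Lemma 2.4 from $\xi'$. Below, bounds hold w.h.p., and $C$ denotes constants independent of $n$ and $\varepsilon$.

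*Construction.* Let $Q$ project orthogonally onto the complement of the span of $e$ and the range of $P_0+N_0$. Put $B_\pm:=QH_n^\pm Q$. Since $I-Q$ has rank at most $p+1$, we have $\|B_\pm-H_n^\pm\|=O_P(1)$.

Let $a_i:=\gamma(x_i)-(P-L)_{ii}$ and $b_i:=(B_+)_{ii}$. By Lemmas 2.4 and 3.1, the $a_i$ are bounded above and away from zero, and $\sum_i|a_i-b_i|=o_P(n)$. Define

$$\theta_i:=\min\{1,\sqrt{a_i/b_i}\},\qquad \nu_i:=(a_i-b_i)^+,\qquad G_n:=\Theta B_+\Theta+\operatorname{Diag}(\nu),$$

where $\Theta:=\operatorname{Diag}(\theta)$ and $\theta_i=1$ if $b_i=0$. Then $G_n\succeq0$, $(G_n)_{ii}=a_i$ and $\|G_n\|_{\rm op}\le C$. Moreover, $(1-\theta_i)^2\le1-\theta_i^2\le|a_i-b_i|/a_i$. It follows that

$$\sum_i\big((1-\theta_i)^2+\nu_i\big)=o_P(n),\qquad \|G_n-H_n^+\|^2=o_P(n). \tag{15}$$

We apply Proposition 2.1 to

$$Y':=L-P-G_n\in\mathcal K,\qquad Z':=N+B_-\in\mathcal K^\circ.$$

By construction, $Y'_{ii}=-\gamma(x_i)$. Also, $Z'_{ii}\le C$ and $\sum_i|Z'_{ii}-\zeta(x_i)|=o_P(n)$.

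*The residual.* We have

$$R=\sigma_n\operatorname{off}(\xi-\xi')+\operatorname{off}(G_n-H_n^++H_n^--B_-).$$

The first term has expected squared norm at most $C\varepsilon n$. The second has squared norm $o_P(n)$.

*The inner product.* Since $\langle L,Z'\rangle=\langle P_0,B_-\rangle=0$,

$$-\langle Y',Z'\rangle=\langle P,N\rangle+\langle P_1,B_-\rangle+\langle G_n,N_1\rangle+\langle G_n,B_-\rangle+\langle G_n,N_0\rangle.$$

The first three terms sum to at most $CnX_n$. The fourth is $o_P(n)$, by (15) and $\langle H_n^+,H_n^-\rangle=0$. For the fifth, $B_+N_0=0$ gives

$$\langle G_n,N_0\rangle=\langle B_+,(\Theta-I)N_0(\Theta-I)\rangle+\sum_i\nu_i(N_0)_{ii}.$$

This is $o_P(n)$ by (15), because $(N_0)_{ii}\le N_{ii}\le C$.

Thus the right side of (8), divided by $n$, is at most $X'_n+o_P(1)$, where $X_n'\ge0$ and $\mathbb EX'_n\le C\varepsilon$. The last claim of Proposition 2.1 gives $c_n=O_P(1)$. We may therefore replace $Z'_{ii}$ by $\zeta(x_i)$ in (8). Markov's inequality and $\varepsilon\downarrow0$ prove (14). □

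A coarser pair gives the lower bound. It also applies when $\kappa^*=\infty$.

**Proposition 3.3.** *If $\sigma_n\sqrt n$ is bounded and $t<\kappa^*$, then $c_n>t$ w.h.p.*

*Proof.* Fix $p$, and let

$$k^p_\pm:=\sum_{j\le p}\lambda_j^\pm\phi_j\otimes\phi_j,\qquad \varepsilon_p:=\|k-k_+^p+k_-^p\|_{L^2(\mu\otimes\mu)}.$$

Let $K_\pm$ be the matrices of $k_\pm^p$ on the sample, including the diagonal. Take

$$Y':=\big[\tfrac12(\ell(x_i)+\ell(x_j))\big]-K_+,\qquad Z':=JK_-J.$$

Their entries are bounded for fixed $p$. The laws of large numbers for sample means and U-statistics give $\|R\|/n\to\varepsilon_p$ and $\langle Y',Z'\rangle=o_P(n^2)$. By the last claim of Proposition 2.1, the sum in (8) is at least $\frac12\sum_i(c_n-\gamma_i)^2-O(n)$. Hence $\|Y-Y'\|/n\le\varepsilon_p+o_P(1)$.

The matrix $Y+c_nee^T$ is Euclidean, so $c_n\ge-Y_{ij}$ for all $i,j$. Fix $A$ with $\mu(A)>0$, and average over the pairs with $x_i,x_j\in A$. By Cauchy–Schwarz,

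$$c_n\ge\sum_{j\le p}\lambda_j^+\langle\phi_j\rangle_A^2-\langle\ell\rangle_A-\frac{\varepsilon_p}{\mu(A)}-o_P(1).$$

Let $p\to\infty$, and then choose $A$ by Lemma 2.2(i). □

## 4. The Limit of the Constant

For $\kappa^*<\infty$ and $c>\kappa^*$, define

$$\Phi_s(c):=\int\kappa_-+\Psi_s(c-\kappa).$$

This function is continuous and nonincreasing, so it has at most one fixed point.

**Theorem 4.1.** *Let $\delta$ be bounded and $\sigma_n\sqrt n\to s<\infty$. Then $c_n\to c(s)$, where $c(s)=\infty$ if $\kappa^*=\infty$, and otherwise*

$$c(s)=\inf\{c>\kappa^*:\Phi_s(c)\le c\}. \tag{16}$$

*In particular, $c(0)=\max\{\kappa^*,\int\kappa_-\}$. For regular $\delta$, we have $c(0)=\operatorname{ess\,sup}\kappa_-$.*

*Proof.* Proposition 3.3 covers $\kappa^*=\infty$. Otherwise, take $\gamma\equiv c>\kappa^*$ in Proposition 3.2. By (6) and the law of large numbers, (14) reads

$$(c_n-c)\big(c_n-\Phi_s(c)\big)\le o_P(1).$$

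If $\Phi_s$ has a fixed point, that point equals (16), and $c_n$ converges to it.

If there is none, then $\Phi_s(c)<c$ for all $c>\kappa^*$, and (16) equals $\kappa^*$. The displayed inequality gives $c_n\le c+o_P(1)$ for each such $c$. Proposition 3.3 gives the matching lower bound.

The remaining claims follow from $\Psi_0=0$ and Lemma 2.2. □

For regular $\delta$ with $\kappa^*<\infty$, we have $\kappa=\kappa_-\ge0$. In this case put

$$\bar\kappa:=\int\kappa,\qquad g:=\kappa^*-\bar\kappa,\qquad \Omega:=\int(\kappa^*-\kappa)^{-1/2}\in(0,\infty].$$

Note that $\Omega<\infty$ implies $g>0$.

**Theorem 4.2.** *Let $\delta$ be regular with $\kappa^*<\infty$.*

1. *If $\Omega<\infty$, then $c(s)=\kappa^*$ whenever $s\sqrt{2s+\kappa^*}\,\Omega\le g$.*
2. *If $\Omega=\infty$, then $c(s)>\kappa^*$ for every $s>0$.*
3. *For all $s$, we have $c(s)\ge\bar\kappa+4s/(3\pi)$. The difference tends to zero as $s\to\infty$, and it vanishes identically if $\kappa$ is constant.*

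*Proof.* We use $a=c-\kappa$, for which we may take $a_{\max}=c$.

For part 1, the upper bound in (12) gives

$$\lim_{c\downarrow\kappa^*}\Phi_s(c)\le\bar\kappa+s\sqrt{2s+\kappa^*}\,\Omega\le\kappa^*.$$

Monotonicity then yields $\Phi_s(c)<c$ for all $c>\kappa^*$.

For part 2, suppose first that $g>0$. The lower bound in (12) gives

$$\Phi_s(c)\ge s\sqrt g\int(c-\kappa)^{-1/2}-3s-2c,$$

which tends to infinity as $c\downarrow\kappa^*$. The case $g=0$ follows from part 3.

For part 3, let $s>0$ and observe that $\Phi_s(c)-c=\int y$. Let $\Pi$ be the spectral projection of $S$ onto $(0,\infty)$. Then

$$c-\bar\kappa=\tau(G)\ge\tau(\Pi H)=\frac{4s}{3\pi}-\frac12\int y.$$

For $c>c(s)$ we have $\int y\le0$, which proves the inequality. If $\kappa$ is constant, then $y=0$ at $c=\bar\kappa+4s/(3\pi)$, so this value is the fixed point.

For large $s$, the inequality shows that $c=c(s)$ exceeds $\kappa^*$. Hence $\int y=0$. Put $G_0:=sS^+$, which corresponds to $y=0$. Since $\mathcal D[G_0]$ is constant, (11) gives $\|G-G_0\|_2^2\le\int\kappa y$. From (10) and $G_0(sS-G_0)=0$,

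$$ay=\mathcal D\big[(G-G_0)(sS-G_0)-G(G-G_0)\big].$$

Consequently, $(c-\kappa^*)\|y\|_2\le(4s+c)\|G-G_0\|_2$. As $c\ge4s/(3\pi)$, these two estimates show that $\|y\|_2$ stays bounded as $s\to\infty$.

Let $\Pi'$ be the spectral projection of $H$ onto $(0,\infty)$. Put $d:=\tau((\Pi-\Pi')^2|S|)$, which equals $\tau((\Pi-\Pi')S)$. Then

$$0\le c-\bar\kappa-\frac{4s}{3\pi}=\tau\big((\Pi'-\Pi)H\big)=\tau\big((\Pi-\Pi')y\big)-sd. \tag{17}$$

Thus $d\le\|y\|_2/s\to0$. For every $\eta>0$,

$$\|\Pi-\Pi'\|_2^2\le d/\eta+\tau(1_{[-\eta,\eta]}(S)).$$

Since $S$ has no atom at zero, $\|\Pi-\Pi'\|_2\to0$. The expression in (17) is at most $\|\Pi-\Pi'\|_2\|y\|_2$, so it tends to zero. □

Suppose that $\mathcal X$ is a closed $m$-dimensional manifold, $\mu$ has a positive continuous density, and $\kappa$ is $C^2$ with nondegenerate global maxima. Then $\Omega<\infty$ exactly when $m\ge2$. This proves the claims about example (5), where $\kappa$ has four such maxima.

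By (6), $c_n$ is the average of the numbers $Z_{ii}$. The next result explains how this average can converge to a maximum.

**Theorem 4.3.** *Let $\delta$ be regular with $\kappa^*<\infty$ and $\Omega<\infty$. Let $\sigma_n\sqrt n\to s$, and suppose that $g_s:=g-s\sqrt{2s+\kappa^*}\,\Omega>0$. Then, for every $\varepsilon>0$,*

$$\frac1n\sum_{i:\ \kappa(x_i)>\kappa^*-\varepsilon}Z_{ii}\ge g_s-o_P(1).$$

*The fraction of indices in this sum is at most $\Omega\sqrt\varepsilon+o_P(1)$. In particular, $\max_iZ_{ii}\to\infty$.*

*Proof.* Let $A:=\{\kappa\le\kappa^*-\varepsilon\}$. For $\eta>0$ and $0<t<\varepsilon$, apply Proposition 3.2 with $\gamma:=\kappa^*+\eta-t1_A$. Here $a\ge\eta$, $a\le\kappa^*+\eta$ and $a\ge(1-t/\varepsilon)(\kappa^*-\kappa)$. So (12) gives

$$\int\zeta\le\bar\kappa+s\sqrt{2s+\kappa^*+\eta}\ (1-t/\varepsilon)^{-1/2}\,\Omega.$$

By Theorems 4.1 and 4.2, $c_n\to\kappa^*$. Thus $c_n-\gamma(x_i)=t1_A(x_i)-\eta+o_P(1)$ uniformly in $i$. Since $Z_{ii}\ge0$ and $\zeta\ge0$, (14) yields

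$$\frac1n\sum_{i:\ x_i\in A}Z_{ii}\le\int\zeta+\frac{\eta\kappa^*}{t}+o_P(1).$$

Letting $\eta\downarrow0$ and then $t\downarrow0$ bounds the left side by $\kappa^*-g_s+o_P(1)$. Subtract this from $n^{-1}\operatorname{Tr}Z\to\kappa^*$. Finally, Markov's inequality gives $\mu(\mathcal X\setminus A)\le\Omega\sqrt\varepsilon$. □

In this regime the multiplier sought by the Newton-CG method is therefore unbounded in the maximum norm, even for bounded, noiseless data.

At a fixed noise level, the population no longer affects the leading term.

**Proposition 4.4.** *For every bounded $\delta$ and $\sigma_n\equiv\sigma>0$, we have $c_n/(\sigma\sqrt n)\to4/(3\pi)$.*

*Proof.* Replace $k$ by $k_+^p-k_-^p$, keeping $\ell$. By (7), this changes $c_n/(\sigma\sqrt n)$ by at most $\varepsilon_p/\sigma+o_P(1)$. We may therefore assume $\kappa^*<\infty$.

Divide the data by $\sigma\sqrt n$. The noise now has $s=1$, and the matrices of Lemma 3.1 are multiplied by a factor tending to zero. They then satisfy properties 2 and 3 with $\kappa=\kappa_-=0$. The proof of Proposition 3.2 applies unchanged with $\gamma=a=\psi\equiv4/(3\pi)$ and $y=0$. For the rescaled constant, (14) reads $(c_n-4/(3\pi))^2\le o_P(1)$. □

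## 5. Applications

### 5.1. Estimating a true additive constant

In Torgerson's original problem, the data are Euclidean up to an unknown shift. We consider its version for squared distances.

**Corollary 5.1.** *Let $\mu$ have bounded support in $\mathbb R^d$, let $\delta(x,x')=|x-x'|^2-c_0$ with $c_0\in\mathbb R$, and let $\sigma_n\sqrt n\to s<\infty$. Then*

$$c_n\to\frac1{2\pi}\int_{-2}^2\max\{c_0,st\}\sqrt{4-t^2}\,dt.$$

*Hence $c_n\to c_0$ if and only if $c_0\ge2s$.*

*Proof.* Here $\kappa_-=0$ and $\kappa\equiv c_0$. The function $h(y):=\tau((sS-y)^+)$ is continuous, takes every positive value, and is strictly decreasing where it is positive. For $c>c_0$, the solution $y$ in Proposition 2.3 is therefore the constant with $h(y)=c-c_0$.

Now $\Phi_s(c)=c-c_0+y$. So $\Phi_s(c)\le c$ is equivalent to $y\le c_0$, and hence to $c-c_0\ge h(c_0)$. Thus $c(s)=c_0+h(c_0)$, which is the stated integral. □

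For comparison, $J\widehat DJ$ differs from $c_0J+\sigma_nJ\operatorname{off}(\xi)J$ by a negative semidefinite matrix of rank at most $d$. For bounded noise, interlacing, the semicircle law and [5] give $c_L\to\max\{0,c_0+2s\}$. When $c_0\ge0$, the Lingoes constant is thus inconsistent for every $s>0$.

### 5.2. Geodesic distances

Exact squared geodesic distances, the idealized input of ISOMAP, are regular on compact manifolds. On the uniform sphere $S^2$, with $t=x\cdot x'$,

$$\delta=\pi^2/4-\pi\arcsin t+\arcsin^2t.$$

As in [9], both $\arcsin t$ and $\arcsin^2t$ are positive semidefinite kernels, and they act on odd and even functions respectively. Therefore

$$\kappa\equiv\frac{\pi^2}4-\int_0^1\arcsin^2t\,dt=2,\qquad c(s)=2+\frac{4s}{3\pi}.$$

The Lingoes constant grows linearly in $n$ for the same data.

The convex constant need not stay bounded on every manifold. Ma and Stepanov [11] proved that $T$ is not trace class on $\mathbb{RP}^m$ with uniform measure for odd $m>1$. Lemma 2.2(ii) and Theorem 4.1 then give $c_n\to\infty$, even without noise. This includes the rotation group $SO(3)\cong\mathbb{RP}^3$.

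### 5.3. Missing values

In [13], distances between incomplete vectors are computed from the available data. Consider bounded random vectors whose last coordinate $v$ is symmetric and independent of the others, with $\beta_0^2:=\operatorname{Var}(v^2)>0$. Suppose that $v$ is missing independently with probability $\varepsilon\in(0,1)$. Let $\delta$ be the sum of squared differences over the commonly observed coordinates. This $\delta$ is regular.

**Corollary 5.2.** *In this model, $c(0)\sim\beta_0/(2\sqrt\varepsilon)$ as $\varepsilon\downarrow0$, although $\int\kappa_-=O(\sqrt\varepsilon)$.*

*Proof.* Let $u$ equal $v$ when it is observed and zero otherwise. Let $q$ be the indicator of a missing value minus $\varepsilon$, and let $w:=u^2-\int u^2$. Then $k$ is the centered Euclidean kernel of the zero-filled vectors plus $q\otimes w+w\otimes q$. By independence and symmetry, these two summands have orthogonal ranges.

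Put $\alpha:=\|q\|_2=\sqrt{\varepsilon(1-\varepsilon)}$ and $\beta:=\|w\|_2$, so that $\beta\to\beta_0$. The functions $q/\alpha\pm w/\beta$ are orthogonal, and hence

$$\kappa_-=\frac{\alpha\beta}2\Big(\frac q\alpha-\frac w\beta\Big)^2.$$

This is asymptotic to $\beta_0/(2\sqrt\varepsilon)$ on the incomplete objects and is $O(\sqrt\varepsilon)$ on the others. Apply Theorem 4.1. □

Thus, as missing values become rare, the limiting constant grows without bound. Here $n\to\infty$ is taken first. The corollary concerns (1) applied to the full matrix, and it does not cover the small neighborhood problems solved by LLEMDS in [13].

## 6. Conclusion

We determined the large-sample limit of the convex additive constant for bounded dissimilarities with i.i.d. noise. For regular, noiseless data, the constant is set by the most non-Euclidean objects in the population. When $\kappa^*$ is finite, one integral decides whether this value is unaffected by weak noise, and strong noise makes the constant respond to the population mean.

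Two questions remain open. When $\Omega<\infty$, Theorem 4.2 shows that $\{s:c(s)=\kappa^*\}$ contains an interval starting at zero and lies in $[0,3\pi g/4]$. We have not proved that this set is itself an interval. Our arguments also give no rate of convergence, which would be needed to tell how large a sample must be before the condensation appears.
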